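\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Real zeros of moments of characteristic polynomials
under Dyson Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the Gaussian $\beta$-ensemble of size $N$, with any real source and any
$\beta>0$, we prove that every odd moment of the characteristic polynomial has
exactly $N$ real zeros. They are simple, increase with each entry of the source,
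and interlace when an entry is deleted. This extends the Hermite case of a theorem
of Karlin and Szeg\H{o}. We deduce it by showing that a weighted generating
function for the number of eigenvalues above a given level has simple negative
zeros, which move monotonically with the source. In particular this number is
distributed as a sum of independent Bernoulli variables. The proof rests on a
two-point maximum principle.
\end{abstract}

\section{Introduction}

\subsection{Brownian motion of eigenvalues}

Take a real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrix with
eigenvalues $f=(f_1,\dots,f_N)$, and add to it a matrix Brownian motion of the same
symmetry. Dyson \cite{Dy} found that the eigenvalues of the sum obey
\begin{equation}\label{sde}
dx_i=dB_i+\theta\sum_{j\ne i}\frac{dt}{x_i-x_j},\qquad x(0)=f,\qquad
\theta:=\frac{\beta}{2}.
\end{equation}
For every $\beta>0$ and $f_1\le\dots\le f_N$ this system has a unique ordered strong
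solution, with drift integrable in time \cite{CL}. Write
$\Delta(x)=\prod_{i<j}(x_j-x_i)$. The unordered positions at time $t$ have the density
\begin{equation}\label{pdf}
c_{\beta,N}\,t^{-N/2-\beta N(N-1)/4}\,e^{-(|x|^2+|f|^2)/2t}\,|\Delta(x)|^\beta\,
{}_0\mathcal F_0^{(2/\beta)}\big(x/\sqrt t;f/\sqrt t\big),
\end{equation}
where ${}_0\mathcal F_0^{(2/\beta)}$ is the multivariate Bessel function recalled in
Appendix \ref{A.dunkl}; see \cite{Dem,FL}. This is the Gaussian $\beta$-ensemble with
source $f$. We denote its averages by $\langle\cdot\rangle$ and its characteristic
polynomial by $\chi(s)=\prod_{k=1}^N(s-x_k)$.

Forrester and Liu \cite{FL} determined the large $N$ behaviour of
$\langle\chi(s_1)\cdots\chi(s_n)\rangle$ near the origin when all but finitely many
entries of the source sit at two symmetric points, and found a transition of Pearcey
type. The present paper concerns the same averages, for finite $N$ and an arbitrary
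source, on the diagonal $s_1=\dots=s_n$.

\subsection{Moments of characteristic polynomials --- Wronskians}

The moment
\begin{equation}\label{Mn}
M_n(s;f)=\big\langle\chi(s)^n\big\rangle
\end{equation}
is a polynomial of degree $nN$ in $s$. For even $n$ it is positive on the real line.
For odd $n$ almost every realisation of $\chi^n$ changes sign $N$ times, but in
general averaging can both destroy and create sign changes. How many real zeros does
$M_n$ have?

The duality of Desrosiers \cite{Des}, on which \cite{FL} is based, gives
\[
M_n(s;f)\ \propto\ \int_{\R^n}\prod_{j=1}^n\prod_{k=1}^N
\big(s-f_k+\ii\sqrt{\theta t}\,u_j\big)\,e^{-|u|^2/2}|\Delta(u)|^{4/\beta}\,du .
\]
For $n=1$ this is the backward heat flow of $\prod_k(s-f_k)$ (see \cite{Fo}), which
is classically known to keep all zeros real. For $n\ge3$ the oscillating integrand
gives no direct information.

For $\beta=2$ there is a determinantal route. When $f=0$, the moment $M_n$ is
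proportional to the Wronskian of the Hermite polynomials of degrees $N,\dots,N+n-1$
\cite{BH}. Karlin and Szeg\H{o} \cite{KS} proved, for general orthogonal
polynomials, that such a Wronskian of odd order has exactly $N$ real zeros, all simple,
and that the zeros for consecutive $N$ interlace. Zhang and Filipuk \cite{ZF}
extended this to multiple orthogonal polynomials of algebraic Chebyshev systems, and
applied it to moments of characteristic polynomials. Their work covers $\beta=2$ with
a source. For general $\beta$ no Wronskian formula is available.

\subsection{Moments of characteristic polynomials --- counting eigenvalues}

The sign of $\chi(s)$ is determined by the parity of $\cN(s)=\#\{k:x_k>s\}$. For real
$\gamma\ge0$ we therefore introduce
\begin{equation}\label{Xi}
\Xi_\gamma(z;s,f)=\big\langle z^{\cN(s)}\,|\chi(s)|^\gamma\big\rangle .
\end{equation}
This is a polynomial of degree $N$ in $z$ with positive coefficients, and
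$M_n(s;f)=\Xi_n(-1;s,f)$ for odd $n$.

At $\gamma=0$, reality of the zeros of \eqref{Xi} means that $\cN(s)$ is distributed as
a sum of independent Bernoulli variables. This property is familiar from determinantal
processes with Hermitian kernels \cite{HKPV}, where it yields local limit theorems
\cite{FLe}. For general $\beta$ the closest result is in the recent preprint
\cite{IRV}, which treats densities of the product form
$\prod_kw(x_k)\,|\Delta(x)|^\beta$. Its Proposition 2.3 shows that the analogue of
\eqref{Xi}, including the power $\gamma$, has simple negative zeros which are strictly
monotone in $s$. Putting $z=-1$ there answers our question for $f=0$. Unless all the
$f_i$ are equal, the density \eqref{pdf} is not of product form.

We prove that for every $\beta>0$ and every real source the zeros of \eqref{Xi} are
negative, simple, and strictly monotone in each $f_i$ separately. It follows that
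$M_n$ has exactly $N$ real zeros for every odd $n$. The method is to use the entries
of the source as the variables. In each of them \eqref{Xi} satisfies a second order
differential equation. As long as $\Xi_\gamma$ does not vanish for a given $z$ in the
upper half plane, a maximum principle shows that its argument increases with each
$f_i$. The total increase along a coordinate line is $\arg z<\pi$, because one
eigenvalue crosses the level $s$. The formation of a zero would need an increase of
at least $\pi$.

Section \ref{S.count} carries out this argument. Section \ref{S.mom} applies it to
the odd moments and finds the limiting distribution of their real zeros. Standard
facts about Dunkl operators and about \eqref{sde} are collected in Appendices
\ref{A.dunkl} and \ref{A.sde}.

\section{Zeros in the counting variable}\label{S.count}

Throughout this section $\beta>0$, $t>0$ and $\gamma\ge0$ are fixed. Entries of the
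source are allowed to coincide.

\begin{theorem}\label{T.count}
For all $N\ge1$, $s\in\R$ and $f\in\R^N$ the following hold.
\begin{enumerate}[(i)]
\item There are numbers $0<p_1<\dots<p_N<1$, real analytic in $(s,f)$, such that
\begin{equation}\label{fact}
\Xi_\gamma(z;s,f)=\big\langle|\chi(s)|^\gamma\big\rangle\prod_{k=1}^N(1-p_k+p_kz).
\end{equation}
\item For all $i$ and $k$,
\[
\frac{\partial p_k}{\partial f_i}>0,\qquad
\frac{\partial p_k}{\partial s}=-\sum_{j=1}^N\frac{\partial p_k}{\partial f_j}<0 .
\]
Moreover $p_k\to1$ as $s\to-\infty$ and $p_k\to0$ as $s\to+\infty$.
\item Let $\hat p_1,\dots,\hat p_{N-1}$ belong to the source obtained by deleting any
one entry of $f$, with the same $\beta,t,\gamma,s$. Then
\[
p_1<\hat p_1<p_2<\dots<\hat p_{N-1}<p_N .
\]
\end{enumerate}
\end{theorem}

By translation and scaling it suffices to take $s=0$ and $t=1$. We put
\[
U_N(f;z)=\Xi_\gamma(z;0,f),\qquad G_N(f;z)=\frac{U_N(f;z)}{U_N(f;1)},\qquad U_0=G_0=1,
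\]
and with $\partial_i=\partial/\partial f_i$ we define
\[
Q_{ij}F=\frac{\partial_iF-\partial_jF}{f_i-f_j},\qquad
D_i=\partial_i^2+\theta\sum_{j\ne i}Q_{ij}.
\]
If $F$ is smooth and symmetric in $f_i,f_j$, then $Q_{ij}F$ is smooth, and
\begin{equation}\label{wall}
Q_{ij}F=\tfrac12(\partial_i-\partial_j)^2F\qquad\text{where }f_i=f_j .
\end{equation}

The proof uses three lemmas and a maximum principle. The equations in the first lemma
are of the type found by Muirhead \cite{Mu} and Kaneko \cite{Ka} for multivariate
hypergeometric functions. Doubling the variables, as in Proposition \ref{P.max}, is a
standard device for elliptic and parabolic equations; see \cite{An}.

\begin{lemma}\label{L.pde}
The function $U_N(\cdot\,;z)$ is symmetric and entire, and
\begin{equation}\label{pde}
(D_i+f_i\partial_i)\,U_N=\gamma\,U_N,\qquad i=1,\dots,N.
\end{equation}
\end{lemma}

\begin{proof}
Let $w(y)=|y|^\gamma$ for $y<0$ and $w(y)=zy^\gamma$ for $y>0$, and set
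$W(x)=\prod_kw(x_k)$. Since $W$ is symmetric, we may replace the Bessel function in
\eqref{pdf} by the Dunkl kernel $E$. Thus
\[
U_N(f;z)=c_{\beta,N}\int_{\R^N}\kappa(x,f)\,W(x)\,|\Delta(x)|^\beta dx,\qquad
\kappa=e^{-(|x|^2+|f|^2)/2}E(x,f).
\]
The bound \eqref{Ebound} shows that $U_N$ is entire and justifies differentiation
under the integral. The Dunkl operators in the two sets of variables satisfy
$T_i^f\kappa=(x_i-f_i)\kappa=-T_i^x\kappa$. Hence
\begin{equation}\label{swap}
(T_i^f+f_i)T_i^f\kappa=-T_i^x(T_i^f+f_i)\kappa=-T_i^x(x_i\kappa).
\end{equation}
On symmetric functions $(T_i+f_i)T_i=D_i+f_i\partial_i$, so the left side of
\eqref{swap} integrates to the left side of \eqref{pde}. On the right side, exchange
$x_i$ and $x_j$ in the reflected terms of $T_i^x$, which are separately integrable
because $\beta>0$. This gives
\[
-\int T_i^x(x_i\kappa)\,W|\Delta|^\beta dx
=-\int W\,\frac{\partial}{\partial x_i}\big(x_i\kappa|\Delta|^\beta\big)\,dx
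=\gamma\int\kappa\,W|\Delta|^\beta dx .
\]
In the last step we integrated by parts on $x_i<0$ and on $x_i>0$, and used
$yw'(y)=\gamma w(y)$. The factor $x_i$ removes the boundary terms at the origin.
\end{proof}

Let $\Rb=[-\infty,\infty]$. The second lemma says that distant entries of the source
decouple.

\begin{lemma}\label{L.inf}
The coefficients of $G_N(f;\cdot)$ extend continuously to $f\in\Rb^N$. If $f$ has $l$
entries equal to $+\infty$, and its finite entries form the vector $f^\circ\in\R^m$, then
\begin{equation}\label{face}
G_N(f;z)=z^l\,G_m(f^\circ;z).
\end{equation}
\end{lemma}

\begin{proof}
It is enough to show that \eqref{face} is the limit along any sequence of finite,
ordered sources $f^{(\nu)}\to f$. Let $I$ be the set of indices with $f_i$ finite. Let
$x$ solve \eqref{sde} from $f^{(\nu)}$, and let $y$ solve the $m$-particle system from
$f^\circ$ with the Brownian motions $(B_i)_{i\in I}$.

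By \eqref{sup}, $\sup_{t\le1}|x(t)-f^{(\nu)}|$ is bounded in probability. Hence
$x_k(1)/f_k^{(\nu)}\to1$ in probability for $k\notin I$. For the same reason the drift
which these particles exert on those in $I$ tends to zero in probability, uniformly on
$[0,1]$. By \eqref{contr}, $(x_i(1))_{i\in I}\to y(1)$ in probability. Almost surely no
entry of $y(1)$ is zero. The moment bound \eqref{mom} gives uniform integrability, so
\[
U_N(f^{(\nu)};z)\prod_{k\notin I}|f^{(\nu)}_k|^{-\gamma}\longrightarrow z^l\,U_m(f^\circ;z).
\]
Now divide by the same relation at $z=1$.
\end{proof}

The third lemma is local. For $0<\omega<\pi$, call a complex function $F$ of several
real variables \emph{$\omega$-sectorial} if
\[
\operatorname{Re}\big(F(u)\overline{F(v)}\big)\ge\cos\omega\;|F(u)|\,|F(v)|
\]
whenever $u$ and $v$ differ in one coordinate only. This property survives
multiplication by constants, translation and dilation of the variables, freezing of
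variables, and pointwise limits. By the \emph{blocks} of a point $f^*\in\R^N$ we mean
the maximal sets of indices on which $f_i^*$ is constant.

\begin{lemma}\label{L.loc}
Let $F\not\equiv0$ be analytic near $f^*\in\R^N$ and symmetric within each block, with
$F(f^*)=0$. Suppose that
\begin{equation}\label{gen}
D_iF+b_i\,\partial_iF=cF,\qquad i=1,\dots,N,
\end{equation}
with analytic functions $b_i$ and a constant $c$.
\begin{enumerate}[(i)]
\item There is no $\omega<\pi$ for which $F$ is $\omega$-sectorial near $f^*$.
\item If $F$ is real and nondecreasing in each variable near $f^*$, then
$\partial_iF(f^*)>0$ for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H(h)=\lim_{\epsilon\to0}\epsilon^{-d}F(f^*+\epsilon h)$ be the leading term of the
Taylor series, homogeneous of degree $d\ge1$. Let $D_i^*$ be the operator $D_i$ in the
variables $h$, with $j$ restricted to the block of $i$. It lowers degrees by two, and
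the other terms of \eqref{gen} lower them by at most one. Therefore $D_i^*H=0$ for all $i$.

Both parts use the following observation. Let $P\ne0$ be a real polynomial which is
homogeneous of positive degree, symmetric within blocks, and annihilated by all
$D_i^*$. Then $P$ takes both signs. Indeed, let $\Delta_*$ be the product of the
Vandermonde products of the blocks, and let $d\mu=e^{-|h|^2/2}|\Delta_*|^\beta dh$. Since
$\sum_iD_i^*=|\Delta_*|^{-\beta}\,\nabla\cdot|\Delta_*|^\beta\nabla$, integration by
parts gives
\[
0=\int\sum_iD_i^*P\,d\mu=\int h\cdot\nabla P\,d\mu=(\deg P)\int P\,d\mu .
\]

(i) Suppose that $F$, and hence $H$, is $\omega$-sectorial. Choose a block on which $H$
depends, and freeze the other variables at real values so that the result is not
constant. Let $P$ be its homogeneous part of highest degree $e\ge1$. Then $P$ is a
symmetric polynomial in the variables of this block, say $h_1,\dots,h_m$. It is
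$\omega$-sectorial, being a limit of rescalings, and $T_i^2P=0$ for the Dunkl operators
in these $m$ variables.

The symmetric homogeneous solutions of degree $e$ of $T_1^2P=\dots=T_m^2P=0$ form a
space of dimension at most one. To see this, apply to such a solution all monomials of
degree $e$ in the commuting operators $T_i$. A monomial containing a square gives zero,
and by symmetry all the others give the same constant. These values determine the
solution, by the last statement of Appendix \ref{A.dunkl}.

The space is closed under complex conjugation, so after multiplication by a constant
$P$ is real. By the observation there are $u,v$ with $P(u)>0>P(v)$. Pass from $u$ to
$v$ by changing one coordinate at a time. For generic $u,v$ no intermediate value is
zero, so one step reverses the sign. This forces $\cos\omega\le-1$, a contradiction.

(ii) Now $H$ is nondecreasing in each variable. So $P=\sum_i\partial H/\partial h_i$ is
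nonnegative and nonzero. It is symmetric within blocks, and it is annihilated by the
$D_i^*$, which commute with simultaneous translation of all variables. By the
observation $P$ is constant. Thus $d=1$, that is, $\nabla F(f^*)\ne0$.

Suppose that $\partial_iF(f^*)=0$, and let $I$ be the block of $i$. Put
$\partial_I=\sum_{j\in I}\partial_j$ and $V=\partial_IF$. The functions $\partial_iF$
and $V$ are nonnegative and vanish at $f^*$, so their gradients vanish there as well.
Applying $\partial_I$ to the $i$-th equation \eqref{gen} and evaluating at $f^*$, we
are left with
\[
\partial_i^2V+\theta\sum_{j\in I\setminus\{i\}}Q_{ij}V
+\theta\sum_{j\notin I}\frac{\partial_jF}{(f_i^*-f_j^*)^2}=0 .
\]
Every term is nonnegative, by \eqref{wall} and because $V$ has a minimum at $f^*$. Hence
$\partial_jF(f^*)=0$ for $j\notin I$. For $j\in I$ the same holds by symmetry. This
contradicts $\nabla F(f^*)\ne0$.
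\end{proof}

We come to the maximum principle. Fix $z$ with $\omega=\arg z\in(0,\pi)$, and suppose
that $G_N(\cdot\,;z)$ has no zero on the cube $\Rb^N$. By \eqref{face} the same is then
true of $G_m$ for $m<N$. Let $\phi_m$ be the continuous argument of $G_m(\cdot\,;z)$ on
$\Rb^m$ which vanishes at $(-\infty,\dots,-\infty)$. It is symmetric, by uniqueness, and
\begin{equation}\label{ends}
\phi_m(f,-\infty)=\phi_{m-1}(f),\qquad \phi_m(f,+\infty)=\phi_{m-1}(f)+\omega .
\end{equation}
Indeed, both relations hold modulo $2\pi$ by \eqref{face}, so it suffices to check them
at $f=(-\infty,\dots,-\infty)$. There they follow from the normalisation and from the
fact that $G_1$ takes its values on the segment from $1$ to $z$. Dividing \eqref{pde} by
$U_m$ and taking imaginary parts, we find that on $\R^m$
\begin{equation}\label{phase}
L_i\phi_m=0,\qquad L_i:=D_i+b_i\partial_i,\qquad b_i:=f_i+2\,\partial_i\log|U_m| .
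\end{equation}
All that we shall use about the coefficients $b_i$ is that they are real and locally
bounded.

\begin{proposition}\label{P.max}
If $\operatorname{Im}z>0$ and $G_N(\cdot\,;z)$ has no zero on $\Rb^N$, then $\phi_N$ is
nondecreasing in each variable. In particular $U_N(\cdot\,;z)$ is $(\arg z)$-sectorial
on $\R^N$.
\end{proposition}

\begin{proof}
The second statement follows from the first and \eqref{ends}. For the first we use
induction on $N$, the case $N=0$ being empty. Consider $\Psi(f,g)=\phi_N(f)-\phi_N(g)$
on the compact set
\[
\mathcal P=\{(f,g)\in\Rb^N\times\Rb^N:\ f_i\le g_i\text{ for all }i\},
\]
and suppose that its maximum is positive. Sorting $f$ and $g$ into increasing order
preserves both $\mathcal P$ and $\Psi$. At a maximiser no $f_i$ equals $+\infty$ and no
$g_i$ equals $-\infty$. Otherwise $f_i=g_i=\pm\infty$, and \eqref{ends} with the
induction hypothesis would give $\Psi\le0$.

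Choose a sorted maximiser with as many infinite coordinates as possible. Let
$\mathcal P_0\subset\mathcal P$ consist of the pairs which have these same infinite
coordinates and no others. There is at least one finite coordinate, since otherwise
$\Psi=-N\omega<0$. The maximisers in $\mathcal P_0$ have all their finite coordinates in
some interval $(-R,R)$, because an unbounded sequence would accumulate at a maximiser
with more infinite coordinates.

On $\mathcal P_0$, each of $\phi_N(f)$ and $\phi_N(g)$ satisfies \eqref{phase} in its
own finite coordinates. Let $\Lambda(f)=\sum e^{Kf_i}$, summed over the finite
coordinates, where $K$ exceeds all the $|b_i|$ for coordinates in $[-R,R]$. Then
$Q_{ij}\Lambda>0$, and so $L_i\Lambda>0$. The functions
$\phi^\pm=\phi_N\pm\epsilon\Lambda$ with $\epsilon>0$ therefore satisfy
\begin{equation}\label{strict}
L_i\phi^+>0,\qquad L_i\phi^-<0
\end{equation}
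in that range. Maximise $\phi^+(f)-\phi^-(g)$ over the pairs in $\mathcal P_0$ with finite
coordinates in $[-R,R]$. For small $\epsilon$, a maximiser $(f,g)$ has its finite
coordinates in $(-R,R)$, and $\Psi(f,g)>0$. We take it sorted. At least one of the
following three cases occurs, and each contradicts \eqref{strict}.

\textbf{Case 1}: $g_N=+\infty$ and $f_N$ is finite. We may move $f_N$ either way, and
we may decrease any other finite $f_j$. Hence at $f$
\[
\partial_N\phi^+=0,\qquad\partial_N^2\phi^+\le0,\qquad\partial_j\phi^+\ge0 .
\]
If $f_j<f_N$, this gives $Q_{Nj}\phi^+\le0$. If $f_j=f_N$, we increase $f_N$ and decrease
$f_j$ by the same amount. The first variation vanishes by symmetry, so the second is
nonpositive, and $Q_{Nj}\phi^+\le0$ by \eqref{wall}. Thus $L_N\phi^+(f)\le0$.

\textbf{Case 2}: $f_1=-\infty$ and $g_1$ is finite. We may move $g_1$ either way and
increase any other finite $g_j$. The mirror image of Case 1 gives $L_1\phi^-(g)\ge0$.

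\textbf{Case 3}: all coordinates are finite. As $\Psi(f,g)>0$, there is an index $i$
with $f_i<g_i$. These two coordinates move freely, so
\begin{equation}\label{free}
\partial_i\phi^+(f)=\partial_i\phi^-(g)=0,\qquad
\partial_i^2\phi^+(f)\le0\le\partial_i^2\phi^-(g).
\end{equation}
For $j\ne i$ we may move $f_j$ and $g_j$ together, or decrease $f_j$ alone. Hence
\[
\lambda_j:=\partial_j\phi^+(f)=\partial_j\phi^-(g)\ge0,
\]
and $\lambda_j=0$ if $f_j<g_j$. We claim that
\begin{equation}\label{Qcomp}
Q_{ij}\phi^+(f)\le Q_{ij}\phi^-(g).
\end{equation}

Suppose first that $\lambda_j>0$, so that $f_j=g_j$. By symmetry and \eqref{free} this
value differs from $f_i$ and from $g_i$. As both vectors are sorted, it lies outside
$[f_i,g_i]$. Therefore
\[
Q_{ij}\phi^+(f)=\frac{\lambda_j}{f_j-f_i}<\frac{\lambda_j}{f_j-g_i}=Q_{ij}\phi^-(g).
\]
Suppose next that $\lambda_j=0$. If $f_j\ne f_i$, then $Q_{ij}\phi^+(f)=0$. If $f_j=f_i$,
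then increasing $f_i$ and decreasing $f_j$ as in Case 1 gives $Q_{ij}\phi^+(f)\le0$. In
the same way $Q_{ij}\phi^-(g)\ge0$. This proves \eqref{Qcomp}.

By \eqref{free} the terms containing $b_i$ vanish. So \eqref{free} and \eqref{Qcomp}
give $L_i\phi^+(f)\le L_i\phi^-(g)$, contrary to \eqref{strict}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T.count}]
We use induction on $N$. Note that $U_N(\cdot\,;z)$ never vanishes on an open set, since
it is entire and $G_N=1$ at $(-\infty,\dots,-\infty)$.

\textbf{Reality of the zeros.} Let $\Omega$ be the set of $z$ in the open upper half
plane for which $G_N(\cdot\,;z)$ has no zero on $\Rb^N$. By Lemma \ref{L.inf} and
compactness, $\Omega$ is open. It is not empty, because $G_N(\cdot\,;1)=1$.

Let $z$ be a limit point of $\Omega$ with $\operatorname{Im}z>0$. By Proposition
\ref{P.max} and passage to the limit, $U_N(\cdot\,;z)$ is $(\arg z)$-sectorial. By Lemma
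\ref{L.pde} and Lemma \ref{L.loc}(i) it has no zero in $\R^N$. At points with an infinite
coordinate $G_N(\cdot\,;z)\ne0$, by \eqref{face} and the induction hypothesis. Thus
$z\in\Omega$, and by connectedness $\Omega$ is the whole upper half plane. Since the
coefficients in $z$ are positive, we obtain \eqref{fact} with $0<p_1\le\dots\le p_N<1$.

\textbf{Weak monotonicity.} The elementary symmetric functions of the $p_k$ are the
Taylor coefficients of $G_N$ at $z=1$. So the ordered $p_k$ extend continuously to
$\Rb^N$, with values in $[0,1]$. By \eqref{face} they all equal $0$ at
$(-\infty,\dots,-\infty)$ and $1$ at $(+\infty,\dots,+\infty)$, which gives the limits in
(ii). It follows also that
\[
\phi_N=\sum_{k=1}^N\arg(1-p_k+p_kz),
\]
with each argument in $[0,\pi)$. Let $z$ tend to $1-1/p$, where $p\in(0,1)$ differs from
all the $p_k$. Then $\phi_N\to\pi\,\#\{k:p_k>p\}$. By Proposition \ref{P.max}, each $p_k$
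is therefore nondecreasing in each $f_i$.

Let the $\hat p_k$ correspond to deleting $f_i$, and put $\hat p_0=0$ and $\hat p_N=1$.
By \eqref{face},
\begin{equation}\label{range}
p_k\big|_{f_i=-\infty}=\hat p_{k-1}\ \le\ p_k\ \le\ \hat p_k=p_k\big|_{f_i=+\infty}.
\end{equation}

\textbf{Strict monotonicity of a simple zero.} Suppose that $\psi=1-1/p_k$ is a simple
zero of $U_N(f;\cdot)$ at $f=f^*$. Near $f^*$ the function $\psi$ is analytic, symmetric
within blocks and nondecreasing in each variable. It is not constant, by the first
paragraph of the proof. Write $U_N=(z-\psi)S$, substitute in \eqref{pde}, and put
$z=\psi(f)$, where $S\ne0$. The result is
\[
D_i\psi+\Big(f_i+2\,\frac{\partial_iS}{S}\Big|_{z=\psi}\Big)\partial_i\psi=0 .
\]
Lemma \ref{L.loc}(ii), applied to $\psi-\psi(f^*)$, gives $\partial_i\psi(f^*)>0$ for all
$i$. Equivalently, $\partial_ip_k(f^*)>0$.

\textbf{Interlacing and simplicity.} Suppose that one of the inequalities in
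\eqref{range} is an equality at a point of $\R^N$. Keep the entries other than $f_i$
fixed. By monotonicity $p_k$ is constant on a half line of values of $f_i$, and its value
$p$ is one of $\hat p_1,\dots,\hat p_{N-1}$. Put $z^*=1-1/p$. By analyticity
$U_N(f;z^*)=0$ for all real $f_i$.

As $f_i\to+\infty$ we have $G_N\to zG_{N-1}$, and by the induction hypothesis $z^*$ is a
simple zero of the limit. So for large $f_i$ it is a simple zero of $U_N(f;\cdot)$ which
does not move with $f_i$. This contradicts the previous step.

Hence both inequalities in \eqref{range} are strict, which is (iii). In particular the
$p_k$ are distinct, and so analytic. The previous step now applies at every point.
Since $p_k$ depends on $s$ and $f$ only through the differences $f_j-s$, this completes
(i) and (ii).
\end{proof}

The case $\gamma=0$ has a probabilistic reading; compare \cite{IRV} for ensembles without
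a source.

\begin{corollary}\label{C.bern}
Let $\beta>0$, $t>0$ and $f\in\R^N$. There are independent real random variables
$Y_1,\dots,Y_N$ such that, for each fixed $s$, the number $\cN(s)$ has the law of
$\sum_k\mathbf 1_{\{Y_k>s\}}$. For each fixed $k$, the $k$-th largest eigenvalue has the
law of the $k$-th largest of $Y_1,\dots,Y_N$. If $\cN(s)$ has mean $m$ and variance $v$,
then
\[
\sup_{j\in\mathbb Z}\Big|\sqrt v\,\Pr(\cN(s)=j)-\frac{e^{-(j-m)^2/2v}}{\sqrt{2\pi}}\Big|
\le\frac{C}{\sqrt v}
\]
with an absolute constant $C$.
\end{corollary}

\begin{proof}
By Theorem \ref{T.count}(ii) with $\gamma=0$, the formula $\Pr(Y_k>s)=p_k(s,f)$ defines a
probability law. The first statement is then \eqref{fact}. The second follows because
the $k$-th largest eigenvalue exceeds $s$ exactly when $\cN(s)\ge k$. The displayed bound,
due to Platonov, holds for every sum of independent Bernoulli variables; see \cite{Pi}.
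\end{proof}

\section{Real zeros of the odd moments}\label{S.mom}

We now answer the question of the Introduction. Parts (ii) and (iii) below are the
analogues, for the real zeros, of Weyl's monotonicity theorem and Cauchy's interlacing
theorem for eigenvalues.

\begin{theorem}\label{T.mom}
Let $\beta>0$, $t>0$ and $f\in\R^N$, and let $n$ be a positive odd integer.
\begin{enumerate}[(i)]
\item The polynomial $M_n(\cdot\,;f)$ has exactly $N$ real zeros $\xi_1<\dots<\xi_N$, and
they are simple.
\item The $\xi_k$ are real analytic in $f$, with $\partial\xi_k/\partial f_i>0$ and
$\sum_i\partial\xi_k/\partial f_i=1$.
\item If one entry of $f$ is deleted, with $\beta,t,n$ unchanged, the real zeros
$\hat\xi_k$ of the new moment satisfy
$\xi_1<\hat\xi_1<\xi_2<\dots<\hat\xi_{N-1}<\xi_N$.
\item If $s\in\R$ and the entries $f_j$ with $j\ne i$ are fixed, then $M_n(s;f)$ vanishes
for at most one real value of $f_i$.
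\end{enumerate}
\end{theorem}

As explained in the Introduction, the count in (i) was known for $n=1$ and for $\beta=2$,
and it follows from \cite{IRV} when all the $f_i$ are equal. We know of no earlier result
beyond these cases, even for $\beta=1$.

\begin{proof}
Take $\gamma=n$ and $z=-1$ in \eqref{fact}:
\[
M_n(s;f)=\big\langle|\chi(s)|^n\big\rangle\prod_{k=1}^N\big(1-2p_k(s,f)\big).
\]
The first factor is positive and analytic in $s$. By Theorem \ref{T.count}(ii), the $k$-th
factor of the product has exactly one zero $\xi_k$, and it is simple. Since $p_k<p_{k+1}$,
we have $\xi_k<\xi_{k+1}$. This proves (i). Implicit differentiation gives
$\partial\xi_k/\partial f_i=\partial_ip_k/\sum_j\partial_jp_k$, which proves (ii). Part (iii)
follows from $p_k<\hat p_k<p_{k+1}$. Finally, as functions of $f_i$ the $p_k$ are strictly
increasing, with values in the disjoint intervals $(\hat p_{k-1},\hat p_k)$. So the value
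$1/2$ is taken at most once, which is (iv).
\end{proof}

The real zeros are only a fraction $1/n$ of all the zeros of $M_n$. On the global scale
they reproduce the spectrum.

\begin{theorem}\label{T.dens}
Fix $\beta>0$, $\hat t>0$ and a positive odd integer $n$, and take $t=\hat t/N$. Let the
sources $f^{(N)}\in\R^N$ have uniformly bounded entries, and suppose that
$\langle N^{-1}\sum_k\delta_{x_k}\rangle$ converges weakly to a probability measure $\rho$.
Then $N^{-1}\sum_k\delta_{\xi_k}$ converges weakly to $\rho$.
\end{theorem}

\begin{proof}
Fix $s$ with $\rho(\{s\})=0$, and put $r=\rho((s,\infty))$. Approximate the indicator of
$(s,\infty)$ from above and from below by bounded Lipschitz functions. Then \eqref{conc}
shows that for each $\epsilon>0$ there is $c>0$ such that, for large $N$,
\begin{equation}\label{ld}
\Pr\big(|\cN(s)/N-r|>\epsilon\big)\le e^{-cN^2}.
\end{equation}

Fix $z>0$ and let $X=z^{\cN(s)}|\chi(s)|^n$. Since $|\chi(s)|\le(C+|x-f^{(N)}|)^N$, the bound
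\eqref{mom} with $l=nN$ gives $\langle X^2\rangle\le e^{O(N\log N)}$. By the last
paragraph of Appendix \ref{A.sde}, each $x_k$ has a density bounded by
$N/\sqrt{2\pi\hat t}$. So for some $c'>0$, with probability at least $1/2$, all the
distances $|x_k-s|$ exceed $c'N^{-2}$. Hence $\langle X\rangle\ge e^{-O(N\log N)}$.

By the Cauchy--Schwarz inequality, the event in \eqref{ld} still has probability tending
to zero when the ensemble is reweighted by $X/\langle X\rangle$. The reweighted mean of
$\cN(s)$ is $z\,\partial_z\log\Xi_n$. So by \eqref{fact} with $\gamma=n$,
\[
\frac1N\sum_{k=1}^Na_z(p_k)\longrightarrow r,\qquad a_z(p):=\frac{pz}{1-p+pz},
\]
for every $z>0$. For $0\le p\le1$ and $L>0$ we have
\[
a_{1/L}(p)-\frac1{L+1}\le\mathbf 1_{\{p>1/2\}}\le\frac{L+1}{L}\,a_L(p).
\]
Also $p_k>1/2$ exactly when $\xi_k>s$. Letting $N\to\infty$ and then $L\to\infty$, we obtain
$N^{-1}\#\{k:\xi_k>s\}\to r$.
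\end{proof}

\begin{remark}
For the source of \cite{FL}, concentrated at $\pm\sqrt\theta\,b$, the support of $\rho$
consists of two intervals which merge at $\hat t=b^2$. By Theorem \ref{T.dens}, the
limiting distribution of the real zeros of each odd moment makes the same transition. In
the critical window, \cite[Theorem 2.1(ii)]{FL} obtains
\[
\int_{\R^n}\prod_{j=1}^n\Big(e^{-u_j^4/4-\tau u_j^2/2+\ii yu_j}
\prod_{k=1}^m(\ii u_j+\sigma_k)\Big)|\Delta(u)|^{4/\beta}\,du
\]
as a limit of normalised moments $M_n$, in which the $\sigma_k$ are rescaled entries of the
source and the normalisation does not depend on them. By Theorem \ref{T.mom}(iv), for odd
$n$ and real parameters this integral changes sign at most once in each $\sigma_k$. We have
not proved that its real zeros in $y$ are simple.
\end{remark}

\begin{remark}
The maximum principle needs the equations \eqref{pde} to be of second order. For the
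Laguerre ensemble with a source, the other model of \cite{FL}, the computation of Lemma
\ref{L.pde} gives equations of third order. The same happens for the number of eigenvalues
in a bounded interval. We make no claim in these two cases.
\end{remark}

\section{Appendices}

\subsection{Dunkl operators}\label{A.dunkl}

For the facts quoted here see \cite{Ro} and \cite[Section 2]{BR}. Let $\sigma_{ij}$ exchange
the $i$-th and $j$-th variables. The Dunkl operators
\[
T_i=\frac{\partial}{\partial x_i}+\theta\sum_{j\ne i}\frac{1-\sigma_{ij}}{x_i-x_j}
\]
commute, and are permuted by permutations of the variables. They obey the Leibniz rule when
one factor is symmetric. On symmetric functions $T_i$ acts as the partial derivative, and
$T_i^2$ as the operator $D_i$ of Section \ref{S.count}.

The Dunkl kernel $E(x,f)=E(f,x)$ is entire, and positive for real arguments. It is invariant
under a simultaneous permutation of $x$ and $f$. With $\mathbf 1=(1,\dots,1)$ it satisfies
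\[
T_i^fE=x_iE,\qquad E(x,0)=1,\qquad E(x+c\mathbf 1,f)=e^{c\sum_if_i}E(x,f).
\]
For real $x$, complex $f$ and any multi-index $\alpha$,
\begin{equation}\label{Ebound}
|\partial_f^\alpha E(x,f)|\le|x|^{|\alpha|}e^{|x|\,|\operatorname{Re}f|}.
\end{equation}
The function ${}_0\mathcal F_0^{(2/\beta)}(x;f)$ is the average of $E(x,f)$ over all
permutations of $x$; see \cite{BF,BR}.

Finally,
\[
\sum_ix_iT_i=\sum_ix_i\frac{\partial}{\partial x_i}+\theta\sum_{i<j}(1-\sigma_{ij}).
\]
On homogeneous polynomials of positive degree this operator is positive definite, for the
inner product in which the monomials are orthonormal. So such a polynomial vanishes if every
$T_i$ annihilates it. By iteration, a homogeneous polynomial of degree $e$ is determined by
its images under the monomials of degree $e$ in the $T_i$.

\subsection{Estimates for the stochastic differential equations}\label{A.sde}

Let $x$ solve \eqref{sde} from an ordered source $f$. By It\^o's formula the drift of
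$|x-f|^2$ is
\[
N+2\theta\sum_{i<j}\Big(1-\frac{f_j-f_i}{x_j-x_i}\Big)\le\delta:=N+\theta N(N-1).
\]
Thus $|x(t)-f|^2+\delta(1-t)$ is a nonnegative supermartingale on $[0,1]$, and
\begin{equation}\label{sup}
\Pr\Big(\sup_{t\le1}|x(t)-f|^2>R\Big)\le\frac{\delta}{R}.
\end{equation}
The drift of $|x-f|^{2l}$ is at most $l(\delta+2l-2)|x-f|^{2l-2}$. Induction on $l$ gives
\begin{equation}\label{mom}
\big\langle|x(t)-f|^{2l}\big\rangle\le t^l\prod_{j=0}^{l-1}(\delta+2j).
\end{equation}

Let $x$ and $y$ be ordered solutions with the same Brownian motions, where $x$ has an
additional drift $\eta(t)$. For positive $u,v$ we have $(u-v)(1/u-1/v)\le0$, so the
interaction makes a nonpositive contribution to the derivative of $|x-y|^2$. Therefore
\begin{equation}\label{contr}
|x(t)-y(t)|\le|x(0)-y(0)|+\int_0^t|\eta(r)|\,dr .
\end{equation}

Let $h$ be bounded and $1$-Lipschitz, and put $u(t,f)=\langle\sum_kh(x_k(t))\rangle$. This
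function is smooth for $t>0$ by \eqref{pdf}, and $|\nabla_fu|^2\le N$ by \eqref{contr}. So the
continuous martingale $u(t-r,x(r))$, $0\le r\le t$, has quadratic variation at most $Nt$. It
follows that
\begin{equation}\label{conc}
\Pr\Big(\Big|\sum_kh(x_k(t))-u(t,f)\Big|>\epsilon N\Big)\le2e^{-\epsilon^2N/2t}.
\end{equation}

By the shift property of $E$, the density \eqref{pdf} is the product of a Gaussian density of
variance $t/N$ in the mean $N^{-1}\sum_kx_k$ and a function of the differences $x_i-x_j$.
Hence each $x_k$ has a density bounded by $\sqrt{N/(2\pi t)}$.

\end{document}
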